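# Universal Consistency Of Probit And One-Hot Methods On Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based semi-supervised learning assumes that few edges join nodes with different labels. We determine, for an arbitrary sequence of weighted graphs and growing label budgets, when this assumption suffices for consistent classification. The criterion is a semidefinite program which counts small eigenvalues of the graph Laplacian after a small potential is added. When this potential is inserted in a truncated Matérn covariance, the probit and one-hot methods are consistent from noisy labels whenever any procedure is consistent from the same number of exact labels. For class-dependent noise, a hierarchical prior learns the length-scale and satisfies an oracle inequality with constants independent of the graph. Without the potential, there are graphs on which learning is possible but every length-scale, exponent and truncation fails.

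## 1. Introduction

Semi-supervised learning (SSL) on a graph extends a few observed labels to all nodes. Hoffmann, Hosseini, Ren and Stuart [11] proved that the probit and one-hot methods do so correctly on a fixed set of nodes, as the label noise and the weights between clusters vanish. They asked about more general models of clustering and noise, and whether hierarchical methods can learn the length-scale of the prior.

We answer these questions with no structural assumption on the graph. We characterize the graphs on which consistent SSL is possible at all. We then show that, after a modification of the covariance, probit and one-hot are consistent on all of them.

### 1.1. Background And Literature Review

The *cluster assumption* states that the true labelling cuts a vanishing fraction of the edge weight.

**Problem 1.1 (Learning Under The Cluster Assumption).** For which graphs $G_n$ and budgets $J_n$ can every such labelling be learned from $J_n$ randomly placed labels? Can one method succeed in all these cases?

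Much of the existing theory concerns special graphs. Nearly-disconnected graphs are treated in [11] and, for Bayesian regression, in [4]. Random geometric graphs are treated in [6, 8, 20]. Minimax rates for smooth functions are known when the spectrum follows a power law [15].

On general graphs, [10, 12, 17] give upper bounds in terms of the cut or the Dirichlet energy. Johnson, El Hanchi and Maddison [12] also show that Laplacian eigenvectors span the best linear approximation space for real-valued targets. This does not compare spectral classifiers with arbitrary procedures. For adversarially ordered nodes, the resistance-weighted cut governs the number of mistakes [7]. On unweighted bounded-degree graphs this quantity is comparable to the number of cut edges, which can far exceed the number of random labels needed. Finally, covering numbers describe learnability under a fixed distribution [3], but give neither a spectral criterion nor a convex method.

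Our argument borrows several ideas. Pairing an estimator with a Gaussian prior through semidefinite duality follows Juditsky and Nemirovski [13], who treat regression over convex sets up to a logarithmic factor. Our hard labellings come from Gaussian rounding [9]. Small eigenvalues were related to families of sparse cuts in [1, 16]. Extracting order $k$ disjoint sparse sets costs a factor $\sqrt{\log k}$, which we avoid because we do not need disjointness. Spectral truncation appears in [2] and in the experiments of [11], and node-dependent length-scales appear in [19].

### 1.2. Problem Setup And Preliminaries

Let $Z=\{1,\dots,N\}$ carry a probability measure $\mu$ of full support. Let $w_{ij}=w_{ji}\ge0$ be edge weights, scaled so that $\sum_{i,j}w_{ij}\le1$. The Laplacian
$$(Lf)(i)=\mu_i^{-1}\sum_jw_{ij}\big(f(i)-f(j)\big)$$
is self-adjoint on $L^2(\mu)$. For a labelling $l:Z\to\{1,\dots,M\}$ with class indicators $1_m$, set
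$$\operatorname{cut}(l)=\sum_{l(i)\ne l(j)}w_{ij},\qquad \operatorname{esc}_t(l)=\sum_m\langle1_m,(I-e^{-tL})1_m\rangle .$$
The second quantity is the probability that the stationary random walk has different labels at times $0$ and $t$. It is nondecreasing in $t$ and at most $t\operatorname{cut}(l)$. The error of an estimate $\hat l$ is $\operatorname{err}(\hat l)=\mu\{\hat l\ne l\}$.

**Assumption 1.** The data $(x_j,y_j)_{j\le J}$ are i.i.d., with $x_j\sim\mu$ and $y_j\sim p(\cdot\,|x_j)$. For some $b>0$,
$$p(l(i)|i)\ge p(m|i)+b\qquad\text{for all } i \text{ and all } m\ne l(i).$$
We call the noise *homogeneous* if $p(\cdot\,|i)$ depends only on $l(i)$.

Let $S(v)=\arg\max_m v_m$, and let $\eta\in\mathbb R^M$ have i.i.d. coordinates with density $\psi$. The one-hot loss is $\ell(v,m)=-\log\mathbb P(S(v+\eta)=m)$. For $M=2$ the probit loss is $\ell(v,m)=-\log\Psi((v_m-v_{3-m})/\sqrt2)$, where $\Psi$ is the distribution function of $\psi$. This is scalar probit in the variable $(v_1-v_2)/\sqrt2$. We allow either loss and put $\Phi(u)=\sum_j\ell(u(x_j),y_j)$.

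**Assumption 2.** The density $\psi=e^{-U}$ is symmetric, with $U\in C^2(\mathbb R)$ and $0\le U''\le\Lambda$.

Gaussian and logistic densities qualify. The likelihood need not match the true noise.

Our central object is
$$\Gamma_J(t)=\min_{V:Z\to[0,\infty)}\Big\{\langle V,1\rangle+\frac1J\operatorname{Tr}(I-tL-V)_+\Big\},\qquad t\ge0.\tag{1.1}$$
Fix a minimizer $V$. Let $H=tL+V$, and let $\Pi$ be the spectral projection of $H$ onto $[0,\frac12]$. For $\alpha>0$ and $0<\tau\le1$ define
$$A=(I+H/\tau^2)^\alpha,\qquad C=A^{-1}\Pi .\tag{1.2}$$
This is a truncated form of the covariance $\tau^{2\alpha}(L+\tau^2I)^{-\alpha}$ of [11], with a node-dependent length-scale. The function $V$ does not depend on the observed labels.

**Problem 1.2 (Relaxed SSL With A Potential).** Given $\kappa>0$, find the minimizer $u^*$ of
$$\mathsf J(u)=\frac{\kappa J}2\langle u,Au\rangle+\Phi(u),\qquad u\in(\operatorname{ran}\Pi)^M,$$
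and return $S(u^*)$.

For uniform $\mu$, the noise level $\gamma$ of [11] corresponds to $\kappa=\gamma^2N/J$. A lower bound $\kappa\ge\kappa_0$ therefore covers any fixed $\gamma$ when $J\le N$.

We use two benchmarks. Both are minimax expected errors over binary labellings with $\operatorname{cut}(l)\le\epsilon$, for randomized procedures that know the graph and $\epsilon$.

- $R^{\rm rand}_J(\epsilon)$ allows $J$ exact labels at i.i.d. nodes drawn from $\mu$.
- $R_q(\epsilon)$ allows $q$ arbitrary adaptive yes/no questions about $l$.

Clearly $R_J\le R_J^{\rm rand}$.

### 1.3. Main Contributions

**Theorem 1.3 (Universal consistency).** *For any graphs $G_n$ and budgets $J_n\to\infty$, the following are equivalent.*

1. *Every binary labelling with vanishing cut can be learned from $J_n$ exact random labels.*
2. $\displaystyle\lim_{t\to\infty}\limsup_{n\to\infty}\Gamma_{J_n}(t;G_n)=0.$
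3. *Probit and one-hot, with covariance (1.2), learn every labelling with vanishing cut from $J_n$ noisy random labels.*

The formal statement is Theorem 4.5. It rests on a finite-sample comparison with all procedures.

**Theorem 1.4 (Oracle inequality).** *Suppose the noise is homogeneous. On every graph, a hierarchical prior on $t$ gives a posterior whose expected error is at most*
$$\Xi\inf_{\epsilon>0,\ q\ge0}\Big\{R_q(\epsilon)+\frac{q+\log 2J}{J}+\frac{\operatorname{cut}(l)}{\epsilon^2}\Big\}.$$
*The constant $\Xi$ is independent of the graph, of $l$ and of $J$.*

This is Corollary 4.2. Suppose $q$ freely chosen questions achieve error $\delta$ for cuts of size $\epsilon$. Then $O((q+\log(1/\delta))/\delta)$ noisy random labels achieve error $O(\delta)$ for cuts of size $\delta\epsilon^2$.

Two negative results complete the picture. The potential cannot be omitted (Theorem 5.1), and no quadratic penalty allows a smaller power of $\epsilon$ (Proposition 5.2).

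### 1.4. Outline

Section 2 studies the covariance. Section 3 bounds the errors of the minimizer and the posterior. Section 4 proves the lower bounds and the main theorems. Section 5 contains the negative results, one of which is proved in the appendix.

### 1.5. Notation

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, while $v\cdot v'$ and $|v|$ are Euclidean. Operators act coordinatewise on $\mathbb R^M$-valued functions. With $\delta_i=1_{\{i\}}/\mu_i$, the kernel of an operator $X$ is $X(i,j)=\langle\delta_i,X\delta_j\rangle$. Thus $\operatorname{Tr}X=\sum_i\mu_iX(i,i)$. Unless stated otherwise, $\Xi$ is a constant depending only on $\psi,M,b,\alpha,\kappa_0$, and may change between lines.

## 2. Quadratic Regularization Via Graph Laplacians With A Potential

We first dualize (1.1), and then show that $C$ nearly preserves class indicators.

**Lemma 2.1 (Duality).** *We have*
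$$\Gamma_J(t)=\max\big\{\operatorname{Tr}X-t\operatorname{Tr}LX:\ 0\preceq X\preceq I/J,\ \ X(i,i)\le1\ \ \forall i\big\}.\tag{2.1}$$
*The function $\Gamma_J$ is continuous and nonincreasing, with values in $[1/J,1]$. Moreover*
$$\langle V,1\rangle\le\Gamma_J(t),\qquad K:=\operatorname{rank}\Pi\le2J\,\Gamma_J(t),\qquad \Pi(i,i)\le J\quad\forall i.\tag{2.2}$$

*Proof.* The objective in (1.1) is continuous and coercive. It equals
$$\max_{0\preceq X\preceq I/J}\Big\{\operatorname{Tr}X-t\operatorname{Tr}LX+\sum_i\mu_iV(i)\big(1-X(i,i)\big)\Big\}.$$
The minimax theorem gives (2.1), and hence continuity, monotonicity and $\Gamma_J\le1$. The constant kernel $1/J$ gives the lower bound. The first two bounds in (2.2) are immediate from (1.1).

Let $X$ attain (2.1). Then
$$\Gamma_J(t)\le\langle V,1\rangle+\operatorname{Tr}\big((I-H)X\big)\le\langle V,1\rangle+J^{-1}\operatorname{Tr}(I-H)_+=\Gamma_J(t).$$
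Equality forces $\langle\phi,X\phi\rangle=1/J$ for each unit eigenvector $\phi$ of $H$ with eigenvalue below $1$. Since $X\preceq I/J$, this gives $X\phi=\phi/J$. Hence $\Pi\preceq JX$, and $\Pi(i,i)\le J$. ∎

Throughout, write
$$r=\operatorname{esc}_t(l)+\Gamma_J(t).$$

**Lemma 2.2.** *For every labelling,*
$$\sum_m\langle1_m,(I-A^{-1})1_m\rangle\le\sum_m\langle1_m,(I-C)1_m\rangle\le(4+\alpha/\tau^2)\,r .$$

*Proof.* The functions $g_m=e^{-tL}1_m$ are nonnegative and sum to $1$. Hence $\sum_m\langle g_m,Vg_m\rangle\le\Gamma_J(t)$. The inequality $(1-e^{-x})^2+xe^{-2x}\le1-e^{-x}$ then gives
$$\sum_m\big(\|1_m-g_m\|^2+\langle g_m,Hg_m\rangle\big)\le r.$$
The minimum of $\|f-g\|^2+\langle g,Hg\rangle$ over $g$ is $\langle f,H(I+H)^{-1}f\rangle$. It remains to note that $C\preceq A^{-1}$ and that, for $x\ge0$,
$$1-(1+x/\tau^2)^{-\alpha}1_{x\le1/2}\le 1_{x>1/2}+\min(1,\alpha x/\tau^2)\le(4+\alpha/\tau^2)\frac x{1+x}.\qquad∎$$

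**Example 2.3.** Let $\mathcal N(\lambda)$ count the eigenvalues of $L$ that are smaller than $\lambda$. Taking $V=0$ gives $\Gamma_J(t)\le\mathcal N(1/t)/J$. For $k$ clusters with spectral gap $\theta$, as in [11], the choice $t=1/\theta$ gives $r\le\operatorname{cut}(l)/\theta+k/J$.

On a vertex-transitive graph with uniform $\mu$, spectral projections have constant diagonal. Inserting a multiple of one in (2.1) gives
$$\Gamma_J(t)\ge\tfrac12\min\{1,\mathcal N(1/(2t))/J\}.$$
There the criterion of Theorem 1.3 reads: $\mathcal N(\lambda_n)=o(J_n)$ whenever $\lambda_n\downarrow0$. ◇

## 3. Consistency Of The Probit And One-Hot Methods

Subsection 3.1 records properties of the likelihood. Subsection 3.2 compares the minimizer with a deterministic function that classifies most nodes correctly. Subsection 3.3 treats the hierarchical posterior. Assumptions 1 and 2 hold throughout, and $\kappa\ge\kappa_0>0$.

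### 3.1. The Likelihood

**Proposition 3.1.** *Both losses are convex in $v$, have $\Lambda$-Lipschitz gradient, and are invariant under simultaneous permutation of coordinates and labels. Moreover $(e_a-e_m)\cdot\nabla\ell(v,a)<0$ for all $v$ and all $a\ne m$.*

*Proof.* For one-hot, $e^{-\ell(v,a)}$ is the integral of $\prod_k\psi(z_k-v_k)$ over a convex cone. Marginals of log-concave functions are log-concave [18], so $\ell$ is convex.

After multiplication by $e^{\Lambda|v|^2/2}$ the integrand is log-convex in $v$. By Hölder's inequality, so is the integral. Thus $\ell-\Lambda|v|^2/2$ is concave, which together with convexity gives the Lipschitz gradient. The same argument applies to $\Psi(s)=\int_0^\infty\psi(z-s)\,dz$.

The invariance is clear. Finally, $s\mapsto\ell(v+s(e_a-e_m),a)$ is convex and strictly decreasing on $\mathbb R$, so its derivative is negative. ∎

Put $\bar\ell_i(v)=\sum_mp(m|i)\ell(v,m)$ and $g_0=|\nabla\ell(0,1)|$.

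**Lemma 3.2.** *There is $c=c(\psi,M,b,\kappa_0)>0$ with the following property. If $l(i)=a\ne m$, $d=e_a-e_m$ and $\kappa|v|\le g_0$, then*
$$\kappa\,d\cdot v\le c\quad\Longrightarrow\quad-d\cdot\nabla\bar\ell_i(v)\ge2c .$$

*Proof.* The point $v'=v-\frac12(d\cdot v)d$ is fixed by the transposition of $a$ and $m$, and $|v'|\le g_0/\kappa_0$. By Proposition 3.1 and compactness,
$$-d\cdot\nabla\bar\ell_i(v')=\big(p(a|i)-p(m|i)\big)\big(-d\cdot\nabla\ell(v',a)\big)\ge bc_0$$
for some $c_0>0$. If $d\cdot v\le0$, convexity gives the same bound at $v$. Otherwise the bound decreases by at most $\Lambda\,d\cdot v\le\Lambda c/\kappa_0$. Take $c=bc_0/(2+\Lambda/\kappa_0)$. ∎

### 3.2. Properties Of The Minimizer

For a deterministic function $v:Z\to\mathbb R^M$ define
$$f_v(i)=-\nabla\bar\ell_i(v(i)),\qquad \hat f_v=-\frac1J\sum_j\nabla\ell(v(x_j),y_j)\,\delta_{x_j}.$$
Then $\mathbb E\hat f_v=f_v$ and $\nabla\Phi(v)=-J\hat f_v$. The *margin* of $v$ at $i$ is $\kappa\min_{m\ne l(i)}(v_{l(i)}(i)-v_m(i))$.

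**Lemma 3.3 (Reference functions).**

(a) *Suppose the noise is homogeneous, and let $u^\circ(i)$ minimize $\frac\kappa2|v|^2+\bar\ell_i(v)$. Then $\kappa u^\circ=f_{u^\circ}$, $\kappa|u^\circ|\le g_0$, the margin of $u^\circ$ is everywhere at least $c$, and*
$$\kappa^2\|(I-C)u^\circ\|^2\le\kappa^2\langle u^\circ,(I-C)u^\circ\rangle\le\Xi r/\tau^2.$$

(b) *Suppose $\alpha\le1$. There is $\bar u$ with $\kappa|\bar u|\le g_0$ and $\|\kappa\bar u-Cf_{\bar u}\|\le\Xi\tau^{2\alpha}$, whose margin is at least $c/2$ outside a set of measure $\Xi r/\tau^2$.*

*Proof.* (a) The identity is the optimality condition. Convexity gives
$$-v\cdot\nabla\bar\ell_i(v)\le-v\cdot\nabla\bar\ell_i(0)\le g_0|v|,\tag{3.1}$$
so $\kappa|u^\circ|\le g_0$. Lemma 3.2 excludes $\kappa\,d\cdot u^\circ(i)\le c$. Since $u^\circ$ is constant on classes, the last estimate follows from Lemma 2.2 and $0\preceq I-C\preceq I$.

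(b) We claim that
$$(Ag)(i)=a_ig(i)+\sum_ja_{ij}\big(g(i)-g(j)\big),\qquad a_i\ge1,\quad a_{ij}\ge0.\tag{3.2}$$
This is clear for $\alpha=1$. For $\alpha<1$ it follows from
$$A=I+c_\alpha\int_0^\infty\big(I-e^{-sH/\tau^2}\big)e^{-s}s^{-1-\alpha}\,ds,\qquad c_\alpha>0,$$
because $e^{-sH/\tau^2}$ is substochastic. In particular, $(Ag)(i)\ge g(i)$ at a positive maximum of $g$.

Let $\bar u$ minimize $\frac\kappa2\langle u,Au\rangle+\sum_i\mu_i\bar\ell_i(u(i))$ over all functions, so that $\kappa A\bar u=f_{\bar u}$. At a node maximizing $|\bar u|$, (3.2) and (3.1) give $\kappa|\bar u|^2\le\bar u\cdot f_{\bar u}\le g_0|\bar u|$. Thus $\kappa|\bar u|\le g_0$ everywhere, and
$$|f_{\bar u}|\le B:=g_0(1+\Lambda/\kappa_0).$$
Consequently $\|\kappa\bar u-Cf_{\bar u}\|=\|A^{-1}(I-\Pi)f_{\bar u}\|\le(2\tau^2)^\alpha B$.

Fix $a\ne m$ and $d=e_a-e_m$. Compare $z=\kappa\,d\cdot\bar u$ with the barrier
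$$h=(c+2B)A^{-1}1_a-2B .$$
By (3.2), $A^{-1}1_a\le1$ and $A1\ge1$. Hence $h\le c$ and $Ah\le(c+2B)1_a-2B$.

Suppose $h-z$ has a positive maximum at $i$. Then $(Az)(i)<(Ah)(i)$ and $z(i)<c$. But $(Az)(i)=d\cdot f_{\bar u}(i)$ is at least $-2B$, and by Lemma 3.2 it is at least $2c$ if $l(i)=a$. This is a contradiction. Therefore
$$z\ge h=c-(c+2B)(1-A^{-1}1_a).$$
Markov's inequality gives $\mu\{l=a,\ z<c/2\}\le\Xi\langle1_a,(I-A^{-1})1_a\rangle$. Sum over $a,m$ and apply Lemma 2.2. ∎

**Lemma 3.4 (Stability).** *If $\bar u$ is any deterministic function with $\kappa|\bar u|\le g_0$, then*
$$\kappa^2\,\mathbb E\|u^*-\bar u\|^2\le\Xi\big(\|\kappa\bar u-Cf_{\bar u}\|^2+\Gamma_J(t)\big).$$

*Proof.* Let $v=\kappa^{-1}Cf_{\bar u}$. The gradient of $\mathsf J/J$ at $v$, within $(\operatorname{ran}\Pi)^M$, is $\Pi(f_{\bar u}-\hat f_v)$. Since $A\succeq I$, strong convexity gives $\kappa\|u^*-v\|\le\|\Pi(f_{\bar u}-\hat f_v)\|$. Splitting into bias and variance,
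$$\kappa^2\mathbb E\|u^*-v\|^2\le\Lambda^2\|v-\bar u\|^2+J^{-1}\mathbb E\big[\Pi(x_1,x_1)\,|\nabla\ell(v(x_1),y_1)|^2\big].$$
Now $|\nabla\ell(v(i),m)|\le B+\Lambda|v(i)-\bar u(i)|$. By (2.2), the last term is at most $4B^2\Gamma_J(t)+2\Lambda^2\|v-\bar u\|^2$. The claim follows from $\kappa\|v-\bar u\|=\|\kappa\bar u-Cf_{\bar u}\|$ and $\kappa\ge\kappa_0$. ∎

**Theorem 3.5 (Error of the minimizer).** *On every graph:*

(a) *if the noise is homogeneous, then $\mathbb E\operatorname{err}(S(u^*))\le\Xi\,r/\tau^2$;*

(b) *if $\alpha\le1$, then $\mathbb E\operatorname{err}(S(u^*))\le\Xi\,(r/\tau^2+\tau^{4\alpha})$ for any noise satisfying Assumption 1.*

*Proof.* Apply Lemma 3.4 to the corresponding function from Lemma 3.3. At a node where that function has margin at least $c/2$, a misclassification forces $u^*$ to differ from it by at least $c/(2\sqrt2\kappa)$. Markov's inequality concludes the proof. ∎

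**Remark 3.6.** Part (b) gives consistency when $r\ll\tau^2\ll1$. This is the scaling of [11], with $r$ in place of the weight between clusters. ◇

### 3.3. Learning The Length-Scale

Fix $\kappa=\kappa_0$, $\tau=1$ and $D\ge1+4B^2/\kappa$. For $k=0,\dots,\lceil\log_2J\rceil$ let
$$t_k=\min\{t\ge0:\Gamma_J(t)\le2^k/J\},$$
discarding $k$ if the set is empty. The largest $k$ is always kept. A subscript $k$ indicates that $t=t_k$. By (2.2), $K_k\le2^{k+1}$.

The hierarchical prior is
$$\mathbb P(k)\propto e^{-D2^k},\qquad u\,|\,k\sim N\big(0,(\kappa J)^{-1}C_k\big)^{\otimes M},\tag{3.3}$$
and the likelihood is $e^{-\Phi(u)}$. The prior uses neither the size of the cut nor $b$. Let $\mathcal E$ be the expectation of $\operatorname{err}(S(u))$ over the data and a posterior draw $u$.

**Theorem 3.7 (Error of the posterior).** *For homogeneous noise and any $\alpha>0$,*
$$\mathcal E\le\Xi\Big(\inf_{t\ge0}\big\{\operatorname{esc}_t(l)+\Gamma_J(t)\big\}+\frac{\log2J}J\Big),$$
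*where $\Xi$ may also depend on $D$.*

*Proof.* Let $\mathcal Z_k$ be the marginal likelihood of level $k$, and put $\mathsf J^\circ=\frac{\kappa J}2\|u^\circ\|^2+\Phi(u^\circ)$. The posterior weight $\nu_k$ of level $k$ is proportional to $e^{-E_k}$, where
$$E_k=D2^k-\log\mathcal Z_k-\mathsf J^\circ .$$
Bounding the entropy of $\nu$ by the logarithm of the number of levels gives
$$\sum_k\nu_kE_k\le\min_kE_k+\log 2J.\tag{3.4}$$

*Step 1: upper bound on $E_k$.* Let $v=C_ku^\circ$, and let $\xi$ be a prior draw at level $k$. Shifting the Gaussian by $v$ and applying Jensen's inequality,
$$-\log\mathcal Z_k\le\tfrac{\kappa J}2\langle v,A_kv\rangle+\mathbb E_\xi\Phi(v+\xi).$$
Here $\langle v,A_kv\rangle\le\|u^\circ\|^2$ and $\mathbb E\|\xi\|^2\le MK_k/(\kappa J)$. Using $f_{u^\circ}=\kappa u^\circ$ and the Lipschitz gradient,
$$J^{-1}\mathbb E\big[\Phi(v+\xi)-\Phi(u^\circ)\big]\le\kappa\langle u^\circ,u^\circ-v\rangle+\tfrac\Lambda2\big(\|u^\circ-v\|^2+\mathbb E\|\xi\|^2\big).$$
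Lemma 3.3(a) now yields
$$\mathbb EE_k\le\Xi\big(J\operatorname{esc}_{t_k}(l)+2^k\big).\tag{3.5}$$

*Step 2: lower bound on $E_k$.* Convexity of $\Phi$ gives
$$\mathsf J_k(u)\ge\mathsf J_k(u_k^*)+\tfrac{\kappa J}2\langle u-u_k^*,A_k(u-u_k^*)\rangle .$$
Hence $-\log\mathcal Z_k\ge\mathsf J_k(u_k^*)$. With the centred variable $\zeta=\kappa u^\circ-\hat f_{u^\circ}$, convexity also gives
$$\mathsf J_k(u)-\mathsf J^\circ\ge\tfrac{\kappa J}2\|u-u^\circ\|^2+J\langle\zeta,u-u^\circ\rangle .$$
Let $\phi_k$ be the unit vector along $(I-\Pi_k)u^\circ$, or zero if that function vanishes. Put $T_k=J\|\Pi_k\zeta\|^2$ and $T_k'=J\langle\zeta,\phi_k\rangle^2$. Since $u_k^*-u^\circ$ lies in $(\operatorname{ran}\Pi_k)^M\oplus\mathbb R\phi_k$, Young's inequality gives
$$E_k\ge\tfrac{\kappa J}4\|u_k^*-u^\circ\|^2+2^k-Y/\kappa,\qquad Y=\sum_k\big[(T_k-4B^22^k)_++T_k'\big].\tag{3.6}$$

*Step 3: fluctuations.* We have $\mathbb ET_k'\le B^2$. Write $\Pi_k\zeta=J^{-1}\sum_j\xi_j$, where $\xi_j$ is the centred version of $\nabla\ell(u^\circ(x_j),y_j)\Pi_k\delta_{x_j}$. By (2.2),
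$$\mathbb E\|\xi_j\|^2\le B^2K_k,\qquad\|\xi_j\|^2\le4B^2J,\qquad\mathbb E\langle\xi_j,g\rangle^2\le B^2\|g\|^2\quad\forall g.$$
Therefore $\mathbb ET_k\le2B^22^k$, and
$$\operatorname{Var}T_k\le J^{-1}\mathbb E\|\xi_1\|^4+2\,\mathbb E\langle\xi_1,\xi_2\rangle^2\le12B^42^k .$$
The inequality $(x-a)_+\le x^2/(4a)$, with $a=2B^22^k$, gives $\mathbb E(T_k-4B^22^k)_+\le2B^2$. Thus $\mathbb EY\le\Xi\log2J$.

*Step 4: conclusion.* Given $k$, the posterior has density proportional to $e^{-\mathsf J_k}$ in dimension $MK_k$. Strong convexity and integration by parts give
$$\kappa J\,\mathbb E_{\rm post}\big[\|u-u_k^*\|^2\,\big|\,k\big]\le\mathbb E_{\rm post}\big[\langle\nabla\mathsf J_k(u),u-u_k^*\rangle\,\big|\,k\big]=MK_k .$$
Combining this with (3.4)–(3.6),
$$J\,\mathbb E\,\mathbb E_{\rm post}\|u-u^\circ\|^2\le\Xi\Big(\min_k\{J\operatorname{esc}_{t_k}(l)+2^k\}+\log2J\Big).$$
For any $t$, the least $k$ with $2^k\ge J\Gamma_J(t)$ satisfies $t_k\le t$ and $2^k\le2J\Gamma_J(t)$. Since $u^\circ$ has margin at least $c$ everywhere, Markov's inequality finishes the proof. ∎

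## 4. Optimality Among All Procedures

Subsection 4.1 turns a solution of (2.1) into a probit prior whose samples are hard to learn. That argument loses a constant factor in the number of labels, which subsection 4.2 removes. Subsection 4.3 proves the main theorem. Binary labels are written as $\pm1$.

### 4.1. A Hard Probit Prior

**Theorem 4.1.** *For every graph, every $t>0$ and all integers $J\ge1$, $q\ge0$,*
$$\Gamma_J(t)\le400\,R_q\big(400/\sqrt t\big)+40\,q/J .$$

*Proof.* Let $X$ attain (2.1). Put $\sigma(i)=X(i,i)^{1/2}\le1$ and $\rho=\operatorname{Tr}X=\|\sigma\|^2$. Then $\rho\ge\Gamma_J(t)>0$ and $\operatorname{Tr}LX\le\rho/t$. We may assume $q\le\rho J/40$, since otherwise the claim is immediate.

Let $u$ be a centred Gaussian function with covariance kernel $X$, and let $s\sim N(0,\rho)$ be independent of it. Define
$$l=\operatorname{sgn}(u+s).$$
Given $u$, nodes $i$ and $j$ receive different labels with probability at most $|u(i)-u(j)|/\sqrt{2\pi\rho}$. By Cauchy–Schwarz,
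$$\mathbb E\operatorname{cut}(l)\le\Big(\frac{2\operatorname{Tr}LX}{2\pi\rho}\Big)^{1/2}\le t^{-1/2}.$$
So the event $\Omega=\{\operatorname{cut}(l)\le400/\sqrt t\}$ satisfies $\mathbb P(\Omega^c)\le1/400$.

The labelling is correlated with $u$. Using $(1+x)^{-1/2}\ge1-x/2$,
$$\mathbb E\langle\sigma l,u\rangle=\sqrt{\frac2\pi}\sum_i\mu_i\frac{\sigma(i)^3}{\sqrt{\sigma(i)^2+\rho}}\ge\sqrt{\frac2\pi}\sum_i\mu_i\Big(\sigma(i)^2-\frac\rho2\Big)=\frac\rho{\sqrt{2\pi}} .$$

Now take any procedure asking $q$ questions, and condition on its internal randomness. Its output $\hat l$ lies in a fixed set of at most $2^q$ sign functions $g$. Each $\langle\sigma g,u\rangle$ is a centred Gaussian of variance at most $\rho/J$. The Gaussian maximal inequality gives
$$\mathbb E\langle\sigma\hat l,u\rangle\le\sqrt{2q(\log2)\rho/J}\le0.19\,\rho .$$
Hence $T=\langle\sigma(l-\hat l),u\rangle$ satisfies $\mathbb ET\ge\rho/5$.

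Since $|T|\le2\sqrt\rho\,\|u\|$ and $\mathbb E\|u\|^2=\rho$, we have $\mathbb E[T1_{\Omega^c}]\le\rho/10$. Also $T\le2\operatorname{err}(\hat l)^{1/2}\|\sigma u\|$ and $\mathbb E\|\sigma u\|^2\le\rho$. Therefore
$$\rho/10\le2\big(\rho\,\mathbb E[\operatorname{err}(\hat l)1_\Omega]\big)^{1/2}.$$
It follows that $R_q(400/\sqrt t)\ge\rho/400$. ∎

**Corollary 4.2.** *In the setting of Theorem 3.7, for all $\epsilon>0$ and integers $q\ge0$,*
$$\mathcal E\le\Xi\Big(R_q(\epsilon)+\frac{q+\log2J}J+\frac{\operatorname{cut}(l)}{\epsilon^2}\Big).$$

*Proof.* Take $t=(400/\epsilon)^2$ in Theorems 3.7 and 4.1. ∎

**Remark 4.3 (Other Time Scales).** For $\epsilon\le1$, the same posterior satisfies Corollary 4.2 with $\operatorname{esc}_s$ replacing $\operatorname{cut}$, including in the definition of $R_q$. This holds for all $s>0$ at once.

Indeed, $\operatorname{esc}_s$ is the cut for the weights $\mu_i\mu_je^{-sL}(i,j)$, whose Laplacian is $I-e^{-sL}\preceq sL$. By (2.1), Theorem 4.1 for that graph bounds $\Gamma_J(st)$. Also $\operatorname{esc}_{st}\le t\operatorname{esc}_s$ for $t\ge1$. ◇

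### 4.2. A Lower Bound With The Same Number Of Labels

**Proposition 4.4.** *For each $\delta\in(0,1]$ there are $c_\delta,\Xi_\delta>0$ such that, on every graph and for every $t>0$,*
$$\Gamma_J(t)\ge\delta\ \text{ and }\ J\ge\Xi_\delta\quad\Longrightarrow\quad R^{\rm rand}_J\big(\Xi_\delta/\sqrt t\big)\ge c_\delta .$$

*Proof.* Let $X$ attain (2.1), and write $X(i,j)=F_i\cdot F_j$ with $F_i\in\mathbb R^N$. Then
$$|F_i|\le1,\qquad\sum_i\mu_i(F_i\cdot e)^2\le|e|^2/J\quad\forall e,\qquad\sum_{i,j}w_{ij}|F_i-F_j|^2\le2/t .$$
Put $a=\sqrt{\delta/2}$ and $Y=\{i:|F_i|\ge a\}$. Since $\operatorname{Tr}X\ge\delta$, we have $\mu(Y)\ge a^2$.

Let $\mathcal B(i,s)=\{j:|F_j-F_i|\le s\}$. Taking $e=F_i$ above shows that
$$\mu(\mathcal B(i,a/2))\le4/(a^2J)\qquad\text{for } i\in Y.\tag{4.1}$$
Set $h=a/8$ and $Q=\lceil640/a^4\rceil$, and define $\beta$ by $2\sqrt{Q\beta}=a^4/8$. Split $Y$ into
$$Y_0=\{i\in Y:\mu(\mathcal B(i,h))\le\beta/J\},\qquad Y_1=Y\setminus Y_0 .$$
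One of these sets has measure at least $a^2/2$.

*Case 1: $\mu(Y_1)\ge a^2/2$.* Here we find many small clusters. Choose a maximal set of centres in $Y_1$ at mutual distances greater than $4h$. By (4.1) there are at least $a^4J/8$ of them.

For $s\in[h,2h]$ the balls of radius $s$ about the centres are disjoint. Together with the remaining nodes they partition $Z$. Each node is within $2h$ of at most one centre. So a uniformly chosen $s$ separates $i$ from $j$ with probability at most $2|F_i-F_j|/h$. Fix an $s$ for which the separated weight is at most $(2/h)\sqrt{2/t}$.

Give the balls independent fair signs and the remaining nodes the label $+1$. Each ball has measure between $\beta/J$ and $4/(a^2J)$. On a ball containing no labelled node, any procedure errs on half the mass on average. For $J\ge8/a^2$ the expected error is therefore at least
$$\frac12\cdot\frac{a^4J}8\cdot\frac\beta J\Big(1-\frac4{a^2J}\Big)^J\ge\frac{a^4\beta}{16}\,e^{-8/a^2}.$$

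*Case 2: $\mu(Y_0)\ge a^2/2$.* Here we show that $\Gamma$ stays large at the bigger budget $QJ$. Choose $\omega$ with $e^{-2\omega h^2}=\beta$, and set
$$X'(i,j)=X(i,j)\,e^{-\omega|F_i-F_j|^2}.$$
This kernel is positive semidefinite by the Schur product theorem, and has the same diagonal as $X$. Since
$$X'(i,i)+X'(j,j)-2X'(i,j)\le(1+2\omega)|F_i-F_j|^2,$$
we have $\operatorname{Tr}LX'\le(1+2\omega)/t$. Its restriction $X_0=1_{Y_0}X'1_{Y_0}$ satisfies
$$\operatorname{Tr}X_0\ge a^4/2,\qquad\operatorname{Tr}X_0^2\le\beta/J+e^{-2\omega h^2}\operatorname{Tr}X^2\le2\beta/J .$$

Put $t'=a^4t/(16(1+2\omega))$, and let $H',\Pi'$ be associated with $\Gamma'=\Gamma_{QJ}(t')$. Let $P$ be the orthogonal projection onto $1_{Y_0}\operatorname{ran}\Pi'$. Its rank is at most $2QJ$. For every function $u$,
$$\|1_{Y_0}u\|^2\le\|P1_{Y_0}u\|^2+\|(I-\Pi')u\|^2\le\|P1_{Y_0}u\|^2+2\langle u,H'u\rangle .$$
Average over a centred Gaussian $u$ with kernel $X'$. By (2.2),
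$$\frac{a^4}2\le\sqrt{2QJ\operatorname{Tr}X_0^2}+2t'\operatorname{Tr}LX'+2\Gamma'\le\frac{a^4}8+\frac{a^4}8+2\Gamma' .$$
Thus $\Gamma'\ge a^4/8$. Theorem 4.1, with budget $QJ$ and $q=J$, gives
$$R_J^{\rm rand}\big(400/\sqrt{t'}\big)\ge a^4/6400.\qquad∎$$

### 4.3. The Consistency Criterion

**Theorem 4.5.** *Fix $M\ge2$, $b\in(0,1]$, $\alpha\in(0,1]$, $\kappa>0$, a probit or one-hot loss satisfying Assumption 2, and $D$ as in subsection 3.3. For any graphs $(G_n,\mu_n)$ and any $J_n\to\infty$, the following are equivalent.*

(a) *$R^{\rm rand}_{J_n}(\epsilon_n)\to0$ for every positive sequence $\epsilon_n\to0$.*

(b) $\lim_{t\to\infty}\limsup_{n\to\infty}\Gamma_{J_n}(t;G_n)=0$.

(c) *For every positive sequence $\epsilon_n\to0$ there are $t_n,\tau_n$ such that $\mathbb E\operatorname{err}(S(u^*))\to0$, uniformly over labellings with cut at most $\epsilon_n$ and all noise satisfying Assumption 1.*

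(d) *The hierarchical posterior satisfies $\mathcal E\to0$ for every sequence of labellings with vanishing cut and homogeneous noise satisfying Assumption 1.*

*Proof.* Suppose the limit in (b) exceeds some $\delta>0$. By monotonicity in $t$ there are $n_1<n_2<\cdots$ with $\Gamma_{J_{n_k}}(k;G_{n_k})\ge\delta$. Proposition 4.4 then contradicts (a) for any null sequence with $\epsilon_{n_k}=\Xi_\delta/\sqrt k$. So (a) implies (b).

Assume (b). By monotonicity, $\Gamma_{J_n}(t_n)\to0$ whenever $t_n\to\infty$. Take $t_n=\epsilon_n^{-1/2}$, so that $r_n:=t_n\epsilon_n+\Gamma_{J_n}(t_n)\to0$. Theorem 3.5(b) with $\tau_n^2=\min(1,\sqrt{r_n})$ gives (c). Theorem 3.7 gives (d).

Finally, exact labels are homogeneous and satisfy Assumption 1. The minimizer and a posterior draw are procedures of the kind allowed in $R^{\rm rand}_J$. So each of (c) and (d) implies (a). ∎

## 5. Limits Of Quadratic Regularization

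We show that the potential and the square in Corollary 4.2 are both needed.

### 5.1. Constant Length-Scales

Take $\mu$ uniform. Consider the probit functional of [11], with optional truncation at level $\lambda\in[0,\infty]$:
$$\tfrac12u^TC^{-1}u-\sum_j\log\Psi\big(y_ju(x_j)/\gamma\big),\qquad C=\tau^{2\alpha}(L+\tau^2I)^{-\alpha}\,1_{[0,\lambda]}(L).\tag{5.1}$$
It is minimized over the range of $C$.

**Theorem 5.1.** *For any $J_n\to\infty$ and any $\gamma_n>0$, there are graphs and binary labellings with $\operatorname{cut}(l_n)\le1/J_n$ such that, with exact labels:*

(a) *with probability tending to one, the minimizer of (5.1) has error at least $1/7$ for all $\tau,\alpha,\lambda$ simultaneously;*

(b) *Problem 1.2, with the same $\gamma_n$ and with $t=6$, $\tau=\alpha=1$, has expected error $O(1/J_n)$.*

In particular, no data-driven choice of $\tau,\alpha,\lambda$ repairs (5.1). The proof is in Appendix A.

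### 5.2. The Square Is Optimal

By the representer theorem, a probit minimizer with any covariance lies in the span of $J$ of its columns. The next result therefore covers every quadratic penalty, even one selected from $J$ candidates using the labels.

**Proposition 5.2.** *Let $0<\theta<2$ and $\delta>0$. There are a graph and $\epsilon,q,J$ with*
$$R_q(\epsilon)+(q+\log2J)/J\le\delta$$
*and the following property. Suppose a rule outputs the sign of a function from a linear space of dimension at most $J^2$, chosen without seeing the values of the labels. Then its expected error is at least $\frac12-\delta$ for some $l$ with $\operatorname{cut}(l)\le\delta\epsilon^\theta$.*

*Proof.* Take the uniform measure on $\{\pm1\}^d$. Let $w$ be the joint law of a point and a copy in which each coordinate is resampled with probability $s$.

We use Bourgain's theorem [5] in the form of [14, Theorem 4.3]. If $s,2\epsilon\in(0,\frac1{10})$ and $\operatorname{cut}(l)\le\epsilon$, then for every $\beta>0$ some real function $g$ of at most $1/(s\beta)$ coordinates satisfies
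$$\|l-g\|^2\le2^{c_1\sqrt{\log(1/(2\epsilon))\log\log(1/s)}}\big(2\epsilon/\sqrt s+4^{1/s}\sqrt\beta\big),$$
where $c_1$ is universal.

Choose $a\in(\frac12,\frac1\theta)$, $\epsilon=s^a$ and $\beta=s^216^{-1/s}$. The right side tends to zero with $s$. Fix $s$ so that it is below $\delta/2$ and $s\le\delta\epsilon^\theta$. The function $\operatorname{sgn}g$ is specified by $q=O_s(\log d)$ bits, so $R_q(\epsilon)\le\delta/2$. Take $J=\lfloor d^{1/3}\rfloor$ with $d$ large.

The labellings $l_k(z)=z_k$ have cut $s/2$. Condition on the labelled nodes and on any randomization, and let $\operatorname{sgn}u_k$ be the output for $l_k$. By Sauer's lemma for half-spaces, the vector $(\operatorname{sgn}u_k(z))_{k\le d}$ takes at most $(d+1)^{J^2}$ values. The sub-Gaussian maximal inequality gives
$$\mathbb E_z\,\frac1d\sum_kz_k\operatorname{sgn}u_k(z)\le\sqrt{2J^2\log(d+1)/d}\longrightarrow0 .$$
Thus the error, averaged over $k$, is at least $\frac12-o(1)$. ∎

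## 6. Conclusions

One semidefinite program decides whether the cluster assumption permits consistent learning on a sequence of graphs. Its minimizing potential gives a covariance with which probit and one-hot succeed. Its dual solution gives labellings on which every procedure fails when the criterion is violated.

Our results concern the fraction of misclassified nodes, rather than recovery of every node as in [11]. The posterior bound is proved only for homogeneous noise. It remains open whether an efficient non-quadratic method can remove the square in Corollary 4.2, and how cheaply the potential can be approximated on large graphs.

## Appendix A. Spectral Analysis Of The Counterexample

We prove Theorem 5.1. Fix $J\ge3$ and $\gamma$, and put $\epsilon=1/J$.

The graph has two components. We specify them by symmetric jump rates, totalling at most $3$ at each node, and set $w_{ij}=\text{rate}(i,j)/(3N)$. We work with $\mathcal L=3L$, which only reparametrizes $\tau$ and $\lambda$. The first component defeats $\lambda\ge1$ and the second defeats $\lambda<1$.

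Here $C_{ij}$ denotes an ordinary matrix entry. The minimizer of (5.1) satisfies
$$u(i)=\sum_ja_jy_jC_{ix_j},\qquad a_j=F\big(y_ju(x_j)\big),\tag{A.1}$$
where $F=(\log\Psi(\cdot/\gamma))'$ is positive, nonincreasing and Lipschitz. These equations decouple between the components. Below, sums over $j$ run over the labels in the component under discussion.

### A.1. Majority Label Propagation When $\lambda\ge1$

Choose $m$ with $J(1-2\epsilon)^m\le\frac12$, and let $p$ be a large prime. The nodes are $(X,s)\in\mathbb F_p^{m\times m}\times\{\pm1\}$, with label $s$. A step of the walk $P$ adds $vv'^T$ to $X$, for independent uniform vectors $v,v'$, and flips $s$ with probability $\epsilon$. Set $\mathcal L=I-P$.

An additive character indexed by a matrix of rank $k$ gives the eigenvalues $p^{-k}$ and $(1-2\epsilon)p^{-k}$ of $P$. So $\mathcal L$ has spectrum in $[0,1)$, and all but two of its eigenvalues are at least $\frac12$.

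For $\lambda\ge1$ there is no truncation on this component. The binomial series then writes $C$ as a convex combination of the powers $P^k$, with positive weights.

Suppose $X-X'$ is invertible. The probability of moving from $X$ to $X'$ in $k$ steps is the same for all such pairs, and vanishes for $k<m$. Hence
$$C_{(X,s),(X',s')}=c_++ss'c_-,\qquad0\le c_-\le(1-2\epsilon)^mc_+,\qquad0<c_+\le|GL_m(\mathbb F_p)|^{-1}.$$
The diagonal entries equal a constant $c_0\in(0,1]$.

Let $p\to\infty$. With probability tending to one, the labelled matrices have pairwise invertible differences. Then (A.1) gives
$$|y_ju(x_j)-c_0a_j|\le2Jc_+\max_ka_k.$$
As $F$ is nonincreasing and Lipschitz, $\max_k a_k\le2F(0)$ for large $p$. Thus $a_j=F(c_0a_j)+o(1)$. Since $x-F(c_0x)$ has slope at least one, $a_j=a+o(1)$, where $a=F(c_0a)\ge F(F(0))>0$. These estimates are uniform in $\tau$ and $\alpha$.

All but a vanishing fraction of matrices $X$ differ invertibly from every labelled matrix. For these,
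$$\Big|u(X,s)/c_+-a\sum_jy_j\Big|\le a/2+o(1).$$
If $\sum_jy_j\ne0$, both nodes $(X,\pm1)$ receive the majority label. The error on this component is then at least $\frac12-o(1)$.

### A.2. Spurious Eigenvectors When $\lambda<1$

The second component has *ordinary nodes* $(s,z,i)\in\{\pm1\}\times\{\pm1\}^d\times\{1,\dots,J^2\}$, with label $s$. It also has *hubs* $z\in\{\pm1\}^d$, with label $+1$. Put $\beta=\epsilon/(2J^2)$. The rates are as follows.

- An ordinary node resamples $(z,i)$ at rate $2$ and flips $s$ at rate $\epsilon$.
- The hub $z$ is joined at rate $\beta$ to each ordinary node with the same $z$.
- At rate $2$, a hub resamples each of its coordinates independently with probability $\epsilon/2$.

Each Walsh character of degree $k\ge1$ in $z$, restricted to the ordinary nodes and to the hubs, spans an invariant plane. In an orthonormal basis, $\mathcal L$ acts there as
$$\begin{pmatrix}2+\beta&-\sqrt{\beta\epsilon}\\-\sqrt{\beta\epsilon}&\nu_k+\epsilon\end{pmatrix},\qquad\nu_k=2-2(1-\epsilon/2)^k .$$
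One eigenvalue is at least $2$. The other, $\lambda_k$, lies in $[\nu_k,\nu_k+\epsilon]$, and its unit eigenvector has squared first coordinate $\omega_k>0$. These numbers do not depend on $d$. Moreover $\lambda_k<1$ only for $k\le k_0$, where $k_0$ depends only on $J$.

Degree zero contributes functions that are constant on the ordinary nodes. The function $s$, extended by zero to the hubs, has eigenvalue $\lambda_s=2\epsilon+\beta>\lambda_1$. All remaining eigenvalues are at least $2$.

Write $C=f(\mathcal L)$, where $f\ge0$ is nonincreasing and vanishes on $[1,\infty)$. Between ordinary nodes, $C$ is a positive multiple of
$$\text{const}+f(\lambda_s)\,ss'+\sum_{k=1}^{k_0}\omega_kf(\lambda_k)\,\mathcal K_k(z,z'),$$
where $\mathcal K_k$ is the $k$-th elementary symmetric polynomial in $z_1z_1',\dots,z_dz_d'$.

Suppose no hub is labelled, and the labelled nodes satisfy $|z^{(j)}\cdot z^{(j')}|\le d^{2/3}$ for $j\ne j'$. By (A.1), on ordinary nodes $u$ is a positive multiple of $g(z)+\theta s$, where $\theta=f(\lambda_s)\sum_ja_j$. Here $g$ is a linear combination of $1$ and the functions $d^{-k/2}\mathcal K_k(z,z^{(j)})$, $k\le k_0$. Since $f(\lambda_1)\ge f(\lambda_s)$, its largest coefficient has modulus at least $\omega_1\theta\sqrt d/J$.

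We claim that, for $\theta>0$, the fraction of $z$ with $|g(z)|\le\theta$ tends to zero as $d\to\infty$, uniformly in all parameters and in such labelled nodes.

To see this, take any sequence of instances. The variables $z\cdot z^{(j)}/\sqrt d$ converge jointly to independent standard Gaussians. The recurrence
$$(k+1)\mathcal K_{k+1}=(z\cdot z')\mathcal K_k-(d-k+1)\mathcal K_{k-1}$$
shows that $d^{-k/2}\mathcal K_k$ converges, as a polynomial in $z\cdot z'/\sqrt d$, to the $k$-th Hermite polynomial divided by $k!$. Divide $g$ by its largest coefficient. Along a subsequence it converges in law to a nonzero polynomial of independent Gaussians, which has no atom at zero. The rescaled threshold is at most $J/(\omega_1\sqrt d)$, and this tends to zero. The claim follows.

If $\theta=0$ or $|g(z)|>\theta$, the nodes $(\pm1,z,i)$ receive the same label. So the error on ordinary nodes is at least $\frac12-o(1)$.

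### A.3. Proof Of Theorem 5.1

Choose $d=d(p)$ so that the two components have sizes within a factor of two. Each then has measure at least $\frac13$.

A hub is labelled with probability at most $1/(2J)$. The sum of the labels in the first component vanishes with probability tending to zero as $J\to\infty$, by the central limit theorem. For fixed $J$ and $\gamma$, all other exceptional probabilities and error terms vanish as $p\to\infty$.

Choosing $p_n$ large enough, subsections A.1 and A.2 give error at least $\frac16-o(1)$ for all $\tau,\alpha,\lambda$, with probability tending to one. This proves (a).

Every node changes label at rate at most $2\epsilon$, so $\operatorname{cut}(l)\le1/J$. Let $V$ be the indicator of the hubs. On the first component, $2\mathcal L+V$ has at most two eigenvalues below $1$.

The same holds on the second component. There $2\mathcal L+V$ dominates the direct sum of $4(I-\mathbb E_{z,i})$ on the ordinary nodes and $I$ on the hubs, where $\mathbb E_{z,i}$ averages over $(z,i)$. Hence $\Gamma_J(6)\le J^{-2}+4/J$. For large $p$ we also have $\kappa=\gamma^2N/J\ge1$, so Theorem 3.5(a) gives (b). ∎
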